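# On the order of independence needed for the strong universal consistency of kernel and partitioning regression estimates

Claude

*Autonomous unpublished manuscript*

**Abstract** A general theorem on the almost sure convergence of the $L_2$ error of local averaging regression estimates is proved for identically distributed data which need not be independent. The design distribution is arbitrary and the response is only square integrable. Suppose that the bandwidths satisfy $h_n\to0$ and $nh_n^d\to\infty$ and vary by a bounded factor between $n$ and $2n$. Then the Nadaraya–Watson estimate with a boxed kernel is strongly universally consistent for 8-wise independent data, and for 6-wise independent data if the kernel is nonincreasing along rays. For bounded, integrable, radially nonincreasing kernels such as the Gaussian kernel, 10-wise independence and the first two bandwidth conditions suffice. Counterexamples with suitably chosen monotone bandwidths show that none of the numbers 6, 8 and 10 can be lowered. For nested partitions with bounded splitting the exact order is 6. The positive results also hold for $\psi$-mixing data with sufficiently fast polynomial decay.

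**Keywords** Regression estimation · Strong universal consistency · Limited independence · $\psi$-mixing · Kernel estimates · Partitioning estimates

## 1 Introduction

Let $(X,Y)$ be an $\mathbb R^d\times\mathbb R$-valued random vector with $\mathbf EY^2<\infty$, let $\mu$ be the distribution of $X$, and let $m(x)=\mathbf E\{Y\mid X=x\}$. We observe random vectors $\xi_i=(X_i,Y_i)$, $i\in\mathbb N$, each distributed as $(X,Y)$. The mean squared error of a predictor $f$ exceeds that of $m$ by $\int|f-m|^2d\mu$, so an estimate $m_n$ based on $\xi_1,\dots,\xi_n$ is judged by this $L_2$ error. One speaks of **strong universal consistency** if, with $p=2$,

$$\int|m_n(x)-m(x)|^p\,\mu(dx)\to0\quad a.s. \tag{1}$$

whenever $\mathbf E|Y|^p<\infty$, and of **weak universal consistency** if the expected error always tends to zero. The observations are usually assumed to be independent. We ask how much of this assumption is needed.

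We consider local averaging estimates of the form

$$m_n(x)=\sum_{i=1}^nW_{n,i}(x)\,Y_i,\qquad W_{n,i}(x)=\frac{K_n(x,X_i)}{\sum_{j=1}^nK_n(x,X_j)}, \tag{2}$$

where $0/0=0$. The *Nadaraya–Watson kernel estimate* has $K_n(x,z)=K((x-z)/h_n)$, with a measurable kernel $K\ge0$ and bandwidths $h_n>0$ such that

$$h_n\to0\quad\text{and}\quad nh_n^d\to\infty. \tag{3}$$

The kernel is called *boxed* if, for some positive constants,

$$c_1I_{\{\|x\|\le r_1\}}\le K(x)\le c_2I_{\{\|x\|\le r_2\}}. \tag{4}$$

The naive and the Epanechnikov kernel are boxed, while the Gaussian kernel $\exp(-\|x\|^2)$ is not. For the *partitioning estimate*, $K_n(x,z)$ indicates whether $x$ and $z$ share a cell of a partition $\mathcal P_n$.

For independent data, weak universal consistency goes back to Stone (1977), and for boxed kernels to Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Devroye and Krzyżak (1989) proved (1) for kernel estimates and bounded $Y$. Unbounded responses were treated by Devroye et al. (1994) for nearest neighbor estimates, by Walk (2002) for the naive kernel with piecewise constant bandwidths, and by Walk (2005) for smooth kernels with a modified denominator. See also Györfi et al. (2002).

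The closest earlier work is that of Hansmann, Kohler and Walk (2019). For independent data, their Theorem 2 gives strong universal consistency for every boxed kernel under (3) and

$$\sup_n\frac{\max\{h_n,\dots,h_{2n}\}}{\min\{h_n,\dots,h_{2n}\}}<\infty, \tag{5}$$

and their Theorem 3 gives it for nested partitions with bounded splitting. Their Remark 4 leaves the Gaussian kernel open.

For dependent data, Irle (1997) studied pointwise consistency under mixing, and Yakowitz et al. (1999) treated ergodic data with a Lipschitz continuous regression function. Under ergodicity alone no estimate is universally consistent (Nobel 1999).

A sequence is *$q$-wise independent* if any $q$ of its terms are independent. Hansmann et al. (2019) build on Etemadi's (1981) proof of the strong law of large numbers, which needs only pairwise independence. Their own argument uses full independence. In this paper we find the order of independence which takes the place of Etemadi's order two.

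| Estimate | Assumptions | Sufficient order | Insufficient order |
|---|---|---|---|
| Boxed kernel, nonincreasing along rays | (3), (5) | 6 | 5 (for every such kernel) |
| Arbitrary boxed kernel | (3), (5) | 8 | 7 (for some such kernel) |
| Bounded, integrable, radially nonincreasing kernel | (3) | 10 | 9 (for the Gaussian kernel) |
| Nested partitions | as in Theorem 3 | 6 | 5 |

Thus Theorem 2 of Hansmann et al. (2019) is true for $q$-wise independent data if and only if $q\ge8$, and their Theorem 3 if and only if $q\ge6$. The third line contains a positive answer to their question on the Gaussian kernel. The same proofs cover $\psi$-mixing data with sufficiently fast polynomial decay, and $m$-dependent data. The counterexamples use bandwidths for which $nh_n^d$ increases slowly. We do not claim that the orders are optimal for each individual bandwidth sequence, or that the mixing rates are optimal.

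The main difficulty is that the weights (2) depend on all observations at once, so limited independence does not determine their moments. We bound the contribution of large responses by sums of functions of three observations (five for radial kernels). The variances of these sums can be computed as for independent data, and Etemadi's truncation and thinning then apply. For an irregular boxed kernel thinning is not available for the bounded part of $Y$. There a fourth moment of a quadratic statistic is used, which leads to the order 8.

We write $I_A$ for the indicator of $A$, $\|x\|$ for the Euclidean norm, and $S_r$ for the closed ball of radius $r\ge0$ about the origin. The cell of a partition $\mathcal P$ which contains $x$ is $A_{\mathcal P}(x)$. The symbols $\mathbf E_0$ and $\mathbf V_0$ denote expectation and variance computed as if the $\xi_i$ were independent. Families of sets $A(x)$ are understood to have a Borel graph, and $c$ denotes positive constants which may change from line to line.

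Section 2 states the results, and Sect. 3 contains the proofs.

## 2 Main results

The $\psi$-mixing coefficients of the data are

$$\psi(k)=\sup\left|\frac{\mathbf P(A\cap B)}{\mathbf P(A)\mathbf P(B)}-1\right|,$$

where the supremum is over all $j$ and all $A\in\sigma(\xi_1,\dots,\xi_j)$, $B\in\sigma(\xi_{j+k},\xi_{j+k+1},\dots)$ of positive probability. For $r\in\mathbb N$ we use the following condition.

$(I_r)$ *The $\xi_i$ are distributed as $(X,Y)$, and either they are $2r$-wise independent or $\sum_{k\ge1}k^{r-1}\psi(k)<\infty$.*

In the following general result all assumptions on the weights are deterministic.

**Theorem 1** *Let $p\ge1$ and $\mathbf E|Y|^p<\infty$. Let $K_n:\mathbb R^d\times\mathbb R^d\to[0,1]$ be measurable, define $m_n$ by (2), and set $\kappa_n(x)=\int K_n(x,z)\mu(dz)$. Assume that for some $D\ge1$:*

*(B1) For all $n$ and $z$, $\kappa_n>0$ $\mu$-a.e. and $\displaystyle\int\frac{K_n(x,z)}{\kappa_n(x)}\,\mu(dx)\le D$.*

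*(B2) For all $\delta>0$, $\displaystyle\iint\frac{K_n(x,z)}{\kappa_n(x)}I_{\{\|x-z\|>\delta\}}\,\mu(dz)\,\mu(dx)\to0$.*

*(B3) For all $M>0$, $\mu\{x:n\kappa_n(x)\le M\}\to0$.*

*Consider also the following conditions.*

*(B4) There are $b\in(0,1]$ and, for $N=1,2,4,\dots$, sets $A_N(x)\subseteq B_N(x)$ with $\mu(A_N(x))>0$ $\mu$-a.e. such that for all $x,z$ and $N\le n\le2N$*

$$b\,I_{A_N(x)}(z)\le K_n(x,z)\le I_{B_N(x)}(z),\qquad\int\frac{I_{B_N(x)}(z)}{\mu(A_N(x))}\,\mu(dx)\le D.$$

*(B5) For all $n,n'$, either $K_n\le K_{n'}$ everywhere or $K_{n'}\le K_n$ everywhere.*

*(B6) For all $n$ and $x$, $K_n(x,z)$ is a nonincreasing function of $\|x-z\|$.*

*Then (1) holds in each of the following cases:*

*(a) (B4), (B5) and $(I_3)$ hold.*

*(b) (B4) and $(I_4)$ hold.*

*(c) (B6) and $(I_5)$ hold, and $p>1$.*

**Theorem 2** *Let $p\ge1$ and $\mathbf E|Y|^p<\infty$, and let $m_n$ be the kernel estimate with bandwidths satisfying (3). Then (1) holds in each of the following cases:*

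*(a) $K$ is boxed, $t\mapsto K(tx)$ is nonincreasing on $[0,\infty)$ for every $x$, and (5) and $(I_3)$ hold.*

*(b) $K$ is boxed, and (5) and $(I_4)$ hold.*

*(c) $K(x)=H(\|x\|)$ with $H:[0,\infty)\to[0,\infty)$ nonincreasing and $0<\int K(x)\,dx<\infty$, $(I_5)$ holds, and $p>1$.*

**Theorem 3** *Let $\mathcal P_n$ be countable Borel partitions of $\mathbb R^d$. Assume that $\operatorname{diam}A_{\mathcal P_n}(x)\to0$ for all $x$, and that each ball meets $o(n)$ cells of $\mathcal P_n$. Assume also that $\mathcal P_{n+1}$ refines $\mathcal P_n$ and that each cell of $\mathcal P_n$ consists of at most $L$ cells of $\mathcal P_{2n}$, where $L$ is fixed. If $p\ge1$, $\mathbf E|Y|^p<\infty$ and $(I_3)$ holds, then the partitioning estimate satisfies (1).*

**Remark 1** In Theorems 2 and 3 it suffices that, for some $a\in\mathbb N$, each subsequence $(\xi_{l+at})_{t\ge0}$, $l=1,\dots,a$, satisfies $(I_r)$. Indeed, $m_n(x)$ is a convex combination of the $a$ estimates computed from these subsequences with the same $K_n$. If $n$ runs through a residue class modulo $a$, each of them uses $K_{at+e}$ at sample size $t$, for a fixed integer $e$. The assumptions on the bandwidths or partitions are preserved by this reindexing. In particular, $m$-dependent data are covered. So is autoregression, $X_i=(Y_{i-1},\dots,Y_{i-d})$, for a stationary sequence $(Y_i)$ with $\sum k^{r-1}\psi(k)<\infty$; take $a=d+1$.

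The orders of independence in Theorems 2 and 3 cannot be reduced.

**Theorem 4** *Let $d\in\mathbb N$ and $p\ge1$. In each of the following cases there are bandwidths with $h_n\downarrow0$ and $nh_n^d\uparrow\infty$ (not necessarily strictly), and identically distributed data with $\mathbf E|Y|^p<\infty$, such that the kernel estimate satisfies*

$$\limsup_{n\to\infty}\int|m_n(x)-m(x)|^p\,\mu(dx)>0\quad a.s.$$

*(a) $K$ is any given boxed kernel, and the data are 5-wise independent.*

*(b) $K$ is a suitably chosen boxed kernel, $|Y|=1$, and the data are 7-wise independent.*

*(c) $K$ is the Gaussian kernel, and the data are 9-wise independent.*

*In (a) and (c), $X$ is uniform on $[0,1]^d$, $Y$ is independent of $X$, and the upper limit is infinite. The conclusion of (a) also holds for a partitioning estimate whose partitions satisfy the assumptions of Theorem 3.*

Such bandwidths satisfy (5), because $h_n/h_{2n}\le2^{1/d}$.

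## 3 Proofs

### 3.1 Proof of Theorem 1

A *statistic of order $r$* is a function of $\xi_1,\dots,\xi_{2N}$, for some $N$, with two properties. It is a finite sum of bounded measurable functions of at most $r$ observations each. It is invariant under permutations of the first $N$ observations and under permutations of the last $N$.

Such a statistic has a Hoeffding decomposition

$$T-\mathbf E_0T=\sum_{1\le|I|\le r}g_I,\qquad\mathbf V_0T=\sum_I\mathbf E_0g_I^2.$$

Here $g_I$ depends only on $(\xi_i)_{i\in I}$ and integrates to zero in each argument with respect to the distribution of $(X,Y)$.

Condition $(I_r)$, which implies $(I_{r'})$ for $r'\le r$, is used only through the next lemma. Its mixing part follows the counting argument of Yoshihara (1976).

**Lemma 1** *Under $(I_r)$, every statistic $T$ of order $r$ satisfies $\mathbf E(T-\mathbf E_0T)^2\le c\,\mathbf V_0T$, where $c$ does not depend on $T$ or $N$.*

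*Proof* For $2r$-wise independent data we have equality with $c=1$, since $(T-\mathbf E_0T)^2$ is a sum of functions of at most $2r$ observations.

In the mixing case fix $s\le r$ and let $v=\max_{|I|=s}\mathbf E_0g_I^2$. By the invariance of $T$, at least $(N/r)^s$ sets attain this maximum, so $N^sv\le c\mathbf V_0T$. It therefore suffices to show

$$\sum_{|I|=|J|=s}|\mathbf Eg_Ig_J|\le cN^sv. \tag{6}$$

The joint law of any $l$ observations is at most $(1+\psi(1))^l$ times the product law. This bounds the terms with $I=J$.

For $I\ne J$, choose $u\in I\triangle J$ whose distance to $(I\cup J)\setminus\{u\}$ is maximal, and call this distance $G(I,J)$. Let $Q$ be the law of $(\xi_i)_{i\in I\cup J}$. Let $\tilde Q$ be the product of the laws of its three parts with indices $<u$, $=u$ and $>u$. Two applications of the definition of $\psi$ give

$$|Q-\tilde Q|\le\big((1+\psi(G(I,J)))^2-1\big)\tilde Q.$$

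Also $\int g_Ig_J\,d\tilde Q=0$, because $\xi_u$ occurs in only one factor. Comparing $\tilde Q$ with the product law and using the Cauchy–Schwarz inequality, we get $|\mathbf Eg_Ig_J|\le c\,\psi(G(I,J))\,v$.

Let $1\le G\le4N$. List the $2s$ entries of $I$ and $J$, and join two entries if they differ by at most $G$. If $G(I,J)\le G$, no entry is isolated, so there are at most $s$ components. The number of such pairs $(I,J)$ is thus at most $c\sum_{j\le s}N^jG^{2s-j}\le cN^sG^s$. As $\psi$ is nonincreasing,

$$\sum_{I\ne J}\psi(G(I,J))\le cN^s\sum_{l\ge0}2^{ls}\psi(2^l)\le cN^s\sum_{k\ge1}k^{s-1}\psi(k).$$

This proves (6). □

The next lemma is the key step. It controls large responses near points whose neighborhoods contain too few observations.

**Lemma 2** *Let $s\in\{1,2\}$, $N\in\mathbb N$ and $L\ge1$. Let $V=v(X,Y)$ and $V_i=v(\xi_i)$, with $v\ge0$ bounded and measurable. Let $G$ be a Borel set, and let $A(x)\subseteq B(x)$, $x\in G$, satisfy*

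$$L(x):=N\mu(A(x))\ge L\quad(x\in G),\qquad\int_G\frac{I_{B(x)}(z)}{\mu(A(x))}\,\mu(dx)\le D\quad(z\in\mathbb R^d). \tag{7}$$

*Let $G^-$ be the set of $x\in G$ for which fewer than $L(x)/2$ of $X_1,\dots,X_N$ lie in $A(x)$. Then there is a statistic $T$ of order $2s+1$ such that, with an absolute constant $c$,*

$$\int_{G^-}\max_{i\le2N}V_iI_{B(x)}(X_i)\,\mu(dx)\le T,$$

$$\mathbf E_0T\le cDL^{1-s}\,\mathbf EV,\qquad\mathbf V_0T\le cD^2L^{2-2s}\,\frac{\mathbf EV^2}N.$$

*Proof* For $q=1,2$ put $e_q(x)=\mathbf E\{V^qI_{B(x)}(X)\}/\mu(A(x))$. By (7),

$$\int_Ge_q\,d\mu\le D\,\mathbf EV^q. \tag{8}$$

Define

$$\tau(x)=\inf\{t\ge0:N\,\mathbf P(V>t,\,X\in B(x))\le1\},\qquad u_i(x)=(V_i-\tau(x))_+I_{B(x)}(X_i).$$

Then $\mathbf P(u_1>0)\le1/N$. If $\tau>0$, then also $N\mathbf P(V\ge\tau,X\in B(x))\ge1$. Consequently

$$\tau^q\le L(x)e_q(x),\qquad N\mathbf Eu_1^q\le L(x)e_q(x),\qquad(N\mathbf Eu_1)^2\le N\mathbf Eu_1^2. \tag{9}$$

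Set

$$\Delta_x=\frac1{L(x)}\sum_{j=1}^NI_{A(x)}(X_j)-1,\qquad F_x=(2\Delta_x)^{2s}\Big(\tau(x)+\sum_{i=1}^{2N}u_i(x)\Big),\qquad T=\int_GF_x\,\mu(dx).$$

Then $T$ is a statistic of order $2s+1$. On $G^-$ we have $|\Delta_x|>1/2$, and the second factor of $F_x$ is at least $\max_iV_iI_{B(x)}(X_i)$. This gives the first inequality.

For $l\le4$, the central moment of order $2l$ of a binomial variable with mean at most $L(x)$ is at most $cL(x)^l$, since $L(x)\ge1$. Fixing two observations changes the centered count by at most 2. Hence $\mathbf E_0\{\Delta_x^{2l}\mid\xi_i,\xi_j\}\le cL(x)^{-l}$ for all $i,j$. Expanding $F_x$ and $F_x^2$ and using (9), we obtain

$$\begin{aligned}\mathbf E_0F_x&\le cL(x)^{-s}(\tau+2N\mathbf Eu_1)\le cL(x)^{1-s}e_1(x),\\ \mathbf E_0F_x^2&\le cL(x)^{-2s}\big(\tau^2+2N\mathbf Eu_1^2+(2N\mathbf Eu_1)^2\big)\le cL(x)^{1-2s}e_2(x).\end{aligned}$$

The bound for $\mathbf E_0T$ now follows from (8).

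For the variance, let $F_x^{(i)}$ be $F_x$ with $\xi_i$ replaced by an independent copy $(\tilde X_i,\tilde Y_i)$. The difference $F_x-F_x^{(i)}$ vanishes unless $X_i$ or $\tilde X_i$ lies in $B(x)$. By (7) and the Cauchy–Schwarz inequality,

$$\Big(\int_G(F_x-F_x^{(i)})\,\mu(dx)\Big)^2\le2D\int_G\mu(A(x))\,(F_x-F_x^{(i)})^2\,\mu(dx).$$

The Hoeffding decomposition of $F_x$, which has order at most 5, gives

$$\sum_i\mathbf E_0(F_x-F_x^{(i)})^2=2\sum_I|I|\,\mathbf E_0g_I^2\le10\,\mathbf E_0F_x^2.$$

So the Efron–Stein inequality (Györfi et al. 2002, Theorem A.3) yields

$$\mathbf V_0T\le10D\int_G\mu(A(x))\,\mathbf E_0F_x^2\,\mu(dx)\le\frac{cD}N\int_GL(x)^{2-2s}e_2(x)\,\mu(dx),$$

and (8) completes the proof. □

The following bound plays the role of condition (A1) of Hansmann et al. (2019). As there, truncation and passage to powers of two follow Etemadi (1981).

**Lemma 3** *Assume (B4) and $(I_3)$, or assume (B6), $(I_5)$ and $p>1$. There is a constant $c$ such that, for all $U=u(X,Y)\ge0$ with $\mathbf EU^p<\infty$ and $U_i=u(\xi_i)$,*

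$$\limsup_{n\to\infty}\int\Big(\sum_{i=1}^nW_{n,i}(x)U_i\Big)^p\mu(dx)\le c\,\mathbf EU^p\quad a.s.$$

*Proof* Put $V=U^p$ and $V_i=U_i^p$. First let $u$ be bounded and $N=2^k$. We construct a statistic $T^*$, of order 3 under (B4) and of order 5 under (B6), such that

$$\max_{N\le n\le2N}\int\Big(\sum_{i=1}^nW_{n,i}U_i\Big)^pd\mu\le T^*,\qquad\mathbf E_0T^*\le c\,\mathbf EV,\qquad\mathbf V_0T^*\le c\,\frac{\mathbf EV^2}N, \tag{10}$$

with $c$ independent of $u$ and $N$.

*Assume (B4).* By Jensen's inequality the integrand is at most $\sum_iW_{n,i}V_i$. Apply Lemma 2 to $A_N,B_N$ with $s=L=1$ and $G=\{x:N\mu(A_N(x))\ge1\}$. On $G^-$ we bound $\sum_iW_{n,i}V_i$ by $\max_{i\le2N}V_iI_{B_N(x)}(X_i)$. For almost every other $x$,

$$W_{n,i}(x)\le\frac{2I_{B_N(x)}(X_i)}{bN\mu(A_N(x))}.$$

On $G\setminus G^-$ this follows from the size of the denominator, and outside $G$ from $W_{n,i}\le I_{B_N(x)}(X_i)$. Hence $T^*=T+\frac{2D}{bN}\sum_{i\le2N}V_i$ satisfies (10).

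*Assume (B6).* Fix $n\in[N,2N]$. For a closed ball $S$ centered at $x$, let $\nu(S)=|\{i\le n:X_i\in S\}|$. If $\nu(S)\ge1$, let $a(S)$ be the average of the corresponding $U_i$. By (B6), the vector $(K_n(x,X_i))_{i\le n}$ is a nonnegative linear combination of the vectors $(I_S(X_i))_{i\le n}$. Therefore

$$\sum_iW_{n,i}(x)U_i\le\sup_Sa(S).$$

Call $S$ *good* if $\nu(S)\ge N\mu(S)/4$, and *bad* otherwise.

For good balls we use the centered maximal inequality (Mattila 1995, Theorem 2.19). It states that, for $p>1$ and every Radon measure $\lambda$ on $\mathbb R^d$, the function $M\varphi(x)=\sup_S\lambda(S)^{-1}\int_S|\varphi|\,d\lambda$ satisfies $\int(M\varphi)^pd\lambda\le c(d,p)\int|\varphi|^pd\lambda$. Take $\lambda=N\mu+\sum_{i\le n}\delta_{X_i}$, and let $\varphi$ be the density of $\sum_{i\le n}U_i\delta_{X_i}$ with respect to $\lambda$. Jensen's inequality at each atom gives $\int\varphi^pd\lambda\le\sum_{i\le n}V_i$. A good ball has $\lambda(S)\le5\nu(S)$, so $a(S)\le5M\varphi(x)$. Since $\mu\le\lambda/N$,

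$$\int\sup_{S\text{ good}}a(S)^p\,\mu(dx)\le\frac cN\sum_{i\le2N}V_i. \tag{11}$$

A bad ball with $\nu(S)\ge1$ satisfies $L\le N\mu(S)<2L$ for some $L\in\{4,8,\dots,N\}$. Fix $L$, and let $G$ be the set of all centers of closed balls with $L\le N\mu(S)<2L$. For $x\in G$ let $A(x)$ be the smallest closed ball about $x$ of measure at least $L/N$, and let

$$B(x)=\{z:\mu(x+S_{\|x-z\|})<2L/N\}.$$

Stone's cone argument (cf. Györfi et al. 2002, Lemma 6.2) shows that

$$\mu\{x:\mu(x+S_{\|x-z\|})\le t\}\le\gamma_d\,t\qquad(z\in\mathbb R^d,\ t>0).$$

Indeed, cover $\mathbb R^d$ by $\gamma_d$ cones with vertex $z$ and angular diameter at most $\pi/3$. If $x,y$ lie in the same cone and $\|y-z\|\le\|x-z\|$, then $y\in x+S_{\|x-z\|}$. So the part of the above set in one cone is an increasing union of sets of measure at most $t$.

Thus (7) holds with $D=2\gamma_d$. Let $T_L$ be the statistic of Lemma 2 for $s=2$. A bad ball $S$ belonging to this $L$ satisfies $A(x)\subseteq S\subseteq B(x)$ and $\nu(S)<L/2$. Hence $x\in G^-$ and $a(S)^p\le\max_{i\le2N}V_iI_{B(x)}(X_i)$. Let $T^*$ be the sum of the right-hand side of (11) and $\sum_LT_L$. Then (10) follows from Minkowski's inequality and $\sum_LL^{-1}\le1$.

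*Truncation.* For general $u$, let $T_k^*$ be the statistic of (10) for $N=2^k$ and $UI_{\{V\le2^k\}}$. We have

$$\sum_{k\ge0}2^{k+1}\mathbf P(V>2^k)\le4\,\mathbf EV,\qquad\sum_{k\ge0}2^{-k}\,\mathbf E\{V^2I_{\{V\le2^k\}}\}\le2\,\mathbf EV.$$

By the first inequality, almost surely the truncation changes none of $U_1,\dots,U_{2^{k+1}}$ once $k$ is large. By the second inequality and Lemma 1, $\sum_k\mathbf E(T_k^*-\mathbf E_0T_k^*)^2<\infty$. Hence $\limsup_kT_k^*\le c\,\mathbf EV$ a.s., which proves the lemma. □

For bounded responses we compare the denominator in (2) with its mean, as in Devroye and Krzyżak (1989). Fix a measurable function $u$ with values in $[0,1]$. For $t,j\in\mathbb N$ define

$$Z_{t,j}(x)=\sum_{i=1}^tu(\xi_i)K_j(x,X_i),\qquad Q_{t,j}=\frac{Z_{t,j}-\mathbf EZ_{t,j}}{t\kappa_j}\,I_{\{t\kappa_j\ge1\}},\qquad R_{t,j}=\int Q_{t,j}^2\,d\mu.$$

Then $R_{t,j}$ is a statistic of order 2, with $N=t$.

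**Lemma 4** *Under (B1),*

$$\mathbf E_0R_{t,j}\le\int\min\{1,(t\kappa_j)^{-1}\}\,d\mu,\qquad\mathbf E_0(R_{t,j}-\mathbf E_0R_{t,j})^4\le c\,t^{-2}.$$

*Proof* Write $Q_{t,j}=\sum_{i\le t}\eta_i$, where $\eta_i$ is the centered term belonging to $\xi_i$. Then

$$|\eta_i|\le1,\qquad\sum_i\mathbf E\eta_i(x)^2\le\min\{1,(t\kappa_j(x))^{-1}\},\qquad\int|\eta_i|\,d\mu\le\alpha:=\frac{D+1}t.$$

This gives the first claim, and also $\mathbf E_0\sigma_i(x)^4\le4$ for $\sigma_i=\eta_1+\dots+\eta_{i-1}$.

Under independence, $R_{t,j}-\mathbf E_0R_{t,j}$ is the sum of the martingale differences

$$d_i=2\int\eta_i\sigma_i\,d\mu+\int\eta_i^2\,d\mu-\mathbf E\int\eta_i^2\,d\mu.$$

By Hölder's inequality and independence,

$$\mathbf E_0\Big(\int\eta_i\sigma_i\,d\mu\Big)^4\le\alpha^3\,\mathbf E_0\int|\eta_i|\sigma_i^4\,d\mu\le4\alpha^4.$$

Since $\int\eta_i^2d\mu\le\alpha$, we get $\mathbf E_0d_i^4\le ct^{-4}$. Burkholder's inequality now gives $\mathbf E_0(\sum d_i)^4\le c\,\mathbf E_0(\sum d_i^2)^2\le ct^{-2}$. □

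**Lemma 5** *In each of the cases of Theorem 1, almost surely $Q_{n,n}\to0$ in $\mu$-measure.*

*Proof* In cases (b) and (c), $(I_4)$ holds. Apply Lemma 1 to the statistic $(R_{n,n}-\mathbf E_0R_{n,n})^2$, which has order 4. With Lemma 4 this gives $\mathbf E(R_{n,n}-\mathbf E_0R_{n,n})^4\le cn^{-2}$. Since $\mathbf E_0R_{n,n}\to0$ by (B3), we obtain $R_{n,n}\to0$ a.s.

In case (a), fix $q\in\mathbb N$ and let $N=2^k$. By (B4),

$$\Phi(j)=\int\frac{\kappa_j(x)}{\mu(A_N(x))}\,\mu(dx)\in[0,D]\qquad(N\le j\le2N).$$

Divide these $j$ into at most $q+1$ classes according to the value of $\lfloor q\Phi(j)/D\rfloor$. By (B5), each class has a smallest and a largest function $K_j$. Let $J_k$ contain one index for each of these, so that $|J_k|\le2q+2$. Put $t_l=\lfloor N(1+l/q)\rfloor$ for $0\le l\le q$.

Lemmas 1 and 4 give $\mathbf E(R_{t_l,j}-\mathbf E_0R_{t_l,j})^2\le c2^{-k}$. Together with (B3), this yields

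$$\max_{l\le q,\ j\in J_k}R_{t_l,j}\to0\quad(k\to\infty)\quad a.s. \tag{12}$$

Given $n\in[N,2N]$, choose $l$ with $t_l\le n\le t_{l+1}$. Choose $j',j''\in J_k$ in the class of $n$ with $K_{j'}\le K_n\le K_{j''}$. Then $Z_{t_l,j'}\le Z_{n,n}\le Z_{t_{l+1},j''}$, and

$$\mathbf EZ_{t_{l+1},j''}-\mathbf EZ_{t_l,j'}\le(t_{l+1}-t_l)\kappa_{j''}+t_l(\kappa_{j''}-\kappa_{j'}).$$

The function $\rho=(\kappa_{j''}-\kappa_{j'})/\kappa_{j'}$ satisfies $\int\rho\,d\mu\le D/(bq)$, because $\kappa_{j'}(x)\ge b\mu(A_N(x))$. On the set $\{\rho\le q^{-1/2},\ N\kappa_{j'}\ge1\}$ the preceding inequalities give

$$|Q_{n,n}|\le|Q_{t_l,j'}|+4|Q_{t_{l+1},j''}|+\frac2q+\frac2N+q^{-1/2}.$$

By Markov's inequality and (B3), the complement of this set has measure at most $D/(b\sqrt q)+o(1)$. Now use (12), and then let $q\to\infty$. □

*Proof of Theorem 1* First let $0\le Y\le1$, and put $\bar m_n(x)=\kappa_n(x)^{-1}\int m(z)K_n(x,z)\mu(dz)$. For bounded and uniformly continuous $f$, (B1) and (B2) give

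$$\limsup_{n\to\infty}\int|\bar m_n-m|\,d\mu\le(D+1)\int|m-f|\,d\mu.$$

Such $f$ are dense in $L_1(\mu)$, so $\bar m_n\to m$ in $L_1(\mu)$. On $\{n\kappa_n\ge1\}$ we have

$$m_n=\frac{\bar m_n+Q^Y_{n,n}}{1+Q^1_{n,n}},$$

where the superscripts refer to $u(\xi_i)=Y_i$ and $u=1$. By Lemma 5 and (B3), almost surely $m_n\to m$ in $\mu$-measure. Both functions are bounded by one, so (1) holds. By linearity it holds for every bounded $Y$.

For general $Y$, apply this to $YI_{\{|Y|\le M\}}$, and apply Lemma 3 to $U=|Y|I_{\{|Y|>M\}}$. By the inequalities of Minkowski and Jensen,

$$\limsup_{n\to\infty}\|m_n-m\|_{L_p(\mu)}\le(c^{1/p}+1)\big(\mathbf E\{|Y|^pI_{\{|Y|>M\}}\}\big)^{1/p}\quad a.s.$$

Let $M\to\infty$ through the integers. □

### 3.2 Proof of Theorem 2

After multiplying $K$ by a constant, we have in all cases $K\le1$ and $K\ge b>0$ on some ball $S_{r_1}$, $r_1>0$. We use the covering argument of Devroye and Krzyżak (1989). Partition $\mathbb R^d$ into congruent cubes $C_v$ of diameter $r_1$, and let $k_v=\sup_{C_v}K$. Then $\sum_vk_v<\infty$. This is clear for boxed kernels. In case (c) it follows from $k_v\le H((\|y\|-r_1)_+)$ for $y\in C_v$.

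If $x\in z+h_nC_v$, then

$$\kappa_n(x)\ge b\,\mu(z+h_nC_v). \tag{13}$$

So $\kappa_n>0$ $\mu$-a.e., and the cube $z+h_nC_v$ contributes at most $k_v/b$ to the integral in (B1). This proves (B1). It also bounds the integral in (B2) by $b^{-1}\sum_{v:\,h_nC_v\not\subseteq S_\delta}k_v$, which tends to zero.

A fixed ball $S_R$ meets $O(h_n^{-d})$ of the cubes $h_nC_v$. By (13) with $z=0$,

$$\mu\{x\in S_R:n\kappa_n(x)\le M\}=O\big(M/(nh_n^d)\big).$$

Letting first $n$ and then $R$ tend to infinity proves (B3).

In case (c), (B6) is immediate. In cases (a) and (b), let $h^-$ and $h^+$ be the smallest and largest of $h_N,\dots,h_{2N}$, and set

$$A_N(x)=x+S_{r_1h^-},\qquad B_N(x)=x+S_{r_2h^+}.$$

By (5), a bounded number of the cubes $z+h^-C_v$ cover $z+S_{r_2h^+}$. Each of them is contained in $A_N(x)$ for all of its points $x$, so it contributes at most one to the integral in (B4). Hence (B4) holds. In case (a), $K((x-z)/h)$ is nondecreasing in $h$, which gives (B5). Theorem 1 now applies. □

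### 3.3 Proof of Theorem 3

Here $\kappa_n(x)=\mu(A_{\mathcal P_n}(x))$, and (B1) holds with constant one. The integral in (B2) is at most $\mu\{x:\operatorname{diam}A_{\mathcal P_n}(x)>\delta\}$, which tends to zero. The cells of measure at most $M/n$ which meet a fixed ball have total measure $o(1)$, and (B3) follows. Nestedness gives (B5). Finally, (B4) holds with $A_N(x)=A_{\mathcal P_{2N}}(x)$, $B_N(x)=A_{\mathcal P_N}(x)$, $b=1$ and $D=L$. Apply Theorem 1(a). □

### 3.4 Proof of Theorem 4

All examples follow the same scheme. The indices are divided into consecutive finite blocks, called *trials*, and the data in different trials are independent. The trials are grouped into *stages* $j=j_0,j_0+1,\dots$, where $j_0$ is large.

Given the earlier data, each trial of stage $j$ will produce a large error with probability at least $\delta_j>0$. The number $\delta_j$ will not depend on the length of the trial. We use so many trials in stage $j$ that all of them fail with probability at most $2^{-j}$. By the Borel–Cantelli lemma, almost surely a large error then occurs in every sufficiently late stage.

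Given numbers $L_j\uparrow\infty$, the bandwidths in stage $j$ are

$$h_n=\min\{h_T,(L_j/n)^{1/d}\}, \tag{14}$$

where $T$ is the last index before the stage, and $h_0=1$. Each trial has a parameter $N$, which is chosen so large that $(L_j/N)^{1/d}<\min\{h_T,1/j\}$. Then $h_n=(L_j/n)^{1/d}$ for all $n\ge N$ in the stage, $h_n\downarrow0$, and $nh_n^d\uparrow\infty$. We write $N_0$ for the number of observations before the trial under consideration.

For (a) and (c) we need uniform variables which leave a large gap. That limited independence can enlarge the expected gap by a logarithmic factor is known from hashing (Knudsen and Stöckel 2015, building on Pătraşcu and Thorup 2016). We obtain the form needed here from the standard linear construction of 3-wise independent bits (cf. Alon et al. 1986).

**Lemma 6** *Let $s\in\{2,4\}$ and let $w\ge2$ be even. Put $u_0=1/2$ if $s=2$, and $u_0=2^{-w/2}$ if $s=4$. There are $(s-1)$-wise independent variables $U_1,\dots,U_{2^w}$, uniform on $[0,1]$ and with a bounded joint density, whose minimum $U_*$ satisfies*

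$$\mathbf E\{U_*I_{\{U_*\ge u_0\}}\}\ge w\,2^{-w-4}.$$

*Proof* Let $V_v$ be independent uniform variables on $[0,1]$. For $s=2$ take $U_v=(B+V_v)/2$ with one independent fair bit $B$. The expectation is then at least $1/4$.

For $s=4$ index the variables by $v\in\mathbb F_2^w$. Choose $a_l\in\mathbb F_2^w$ and $b_l\in\mathbb F_2$ independently and uniformly, and set

$$d_l(v)=\langle a_l,v\rangle+b_l\in\{0,1\},\qquad U_v=\sum_{l=1}^w2^{-l}d_l(v)+2^{-w}V_v.$$

Any three distinct vectors $(v,1)$ are linearly independent over $\mathbb F_2$. So the $U_v$ are uniform and 3-wise independent. Their joint density is bounded because of the $V_v$.

Let $E_l$ be the event that $a_1,\dots,a_{l-1}$ are linearly independent and that, for some $J\subseteq\{1,\dots,l-1\}$, we have $a_l=\sum_{k\in J}a_k$ and $b_l=1+\sum_{k\in J}b_k$. These events are disjoint, and

$$\mathbf P(E_l)=\tfrac12\,2^{l-1-w}\prod_{k=0}^{l-2}(1-2^{k-w})\ge2^{l-3-w}.$$

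On $E_l$ no $v$ has $d_1(v)=\dots=d_l(v)=0$, so $U_*\ge2^{-l}$. Summing $2^{-l}\mathbf P(E_l)$ over $1\le l\le w/2$ proves the claim. □

*Proof of Theorem 4(a) and (c)* In stage $j$ let $w=4^j$ and $\Lambda=2^{w-1}$. Take

$$s=2,\quad\beta=\frac1{8(r_1+r_2)}\quad\text{in (a)},\qquad s=4,\quad\beta=2^{-3w/(4d)}\quad\text{in (c)},$$

and put $L_j=\Lambda\beta^d$. We construct $(2s+1)$-wise independent data.

*Step 1: The distribution.* For $\Lambda/2\le M\le2\Lambda$ let $f_M$ be the density of $(U_1,\dots,U_{M-1})$ from Lemma 6. Let $\Gamma\ge1$ be a bound for all $|f_M-1|$. Choose $0<q=q_j\le\min\{2^{-j},1/(4\Lambda\Gamma)\}$ so that the numbers $y_j=(2^{-j}/q_j)^{1/p}$ strictly increase.

Let $Y=y_j$ with probability $q_j$, $j\ge j_0$, and $Y=0$ otherwise. Let $X$ be uniform on $[0,1]^d$ and independent of $Y$. Then $\mathbf EY^p<\infty$, and $m$ is constant.

*Step 2: One trial.* Divide $[0,1]^d$ into $C\ge8N_0$ congruent cubes, called cells and labeled by $v\in\{1,\dots,C^{1/d}\}^d$. The trial consists of the indices $N_0<i\le N=\Lambda C$. We measure lengths in units of the side of a cell, so that $h_N$ becomes $\beta$.

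Assign the new observations to cells independently and uniformly. Consider a cell which receives $M$ of them. Its *reference law* is that of $M$ independent pairs $(x_i,Y_i)$ with $x_i$ uniform on the cell and $Y_i$ an independent copy of $Y$.

Let $\operatorname{dist}$ be the maximum-norm distance on the cell with opposite faces identified, and let $u(z,x)=(2\operatorname{dist}(z,x))^d$. For fixed $z$ and uniform $x$, this is uniform on $[0,1]$. If $\Lambda/2\le M\le2\Lambda$, put $e_i=I_{\{Y_i=y_j\}}$ and

$$g=\sum_{i=1}^M\frac{e_i-q}{1-q}\prod_{l\ne i}(1-e_l)\,\Big(f_M\big((u(x_i,x_l))_{l\ne i}\big)-1\Big).$$

For other $M$ put $g=0$.

The function $g$ integrates to zero under the reference law whenever at most $s$ pairs are held fixed. To see this, consider the $i$th term. If the $i$th pair is not fixed, integrate $e_i-q$. If it is fixed, then at most $s-1$ other positions are fixed, and the last factor integrates to zero by Lemma 6.

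Also $-1\le g\le\Gamma$. If exactly one $e_i$ is one, then $1+g$ is the corresponding value of $f_M$. If all $e_i$ vanish, then $|g|\le M\Gamma q/(1-q)\le1$. Otherwise $g=0$.

Independently of the assignment, let $\theta=1$ with probability $1/(1+\Gamma)$ and $\theta=-1/\Gamma$ otherwise, so that $\mathbf E\theta=0$. Given $\theta$ and the assignment, generate the cells independently, with density $1+\theta g$ relative to their reference laws.

Among any $2s+1$ indices, at most one cell receives more than $s$. Hence the conditional joint density of these observations is affine in $\theta$, and its average over $\theta$ is one. So the data are $(2s+1)$-wise independent and distributed as $(X,Y)$.

*Step 3: Regular cells.* Let $v_i$ be the label of the cell of $X_i$. Call a cell $v$ *regular* if it contains no earlier observation, receives between $\Lambda/2$ and $2\Lambda$ new ones, and satisfies

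$$\sum_{i\le N}2^{-\|v-v_i\|_1}\le8\cdot3^d\Lambda. \tag{15}$$

The first requirement excludes at most $C/8$ cells. So does the third, since the left-hand sides of (15) add up to at most $3^d\Lambda C$. By Chebyshev's inequality, a given cell violates the second with probability at most $\Lambda/(\Lambda/2-1)^2\le1/8$. By Markov's inequality, at least $C/2$ cells are therefore regular with probability at least $1/2$, whatever the earlier data are. Condition on such an assignment and on $\theta=1$.

*Step 4: The error.* For a regular cell $v$, let $G_v$ be the event that exactly one of its responses equals $y_j$ and that the corresponding position $z$ lies in the concentric cube of side $1/2$. Then

$$\mathbf P(G_v)=Mq(1-q)^{M-1}2^{-d}\ge2^{-d-2}\Lambda q.$$

Given $G_v$, the values $u(z,x_l)$ for the other points of the cell have density $f_M$. Denote their minimum by $U_*$; it satisfies the bound of Lemma 6. All other sample points are at distance at least $U_*^{1/d}/2$ from $z$ if they lie in the cell, and at least $1/4$ otherwise. We claim that, with $c$ independent of $j$ and $C$,

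$$\int_{\text{cell }v}m_N^p\,d\mu\ge\zeta_v:=\frac{c\,y_j^p}C\,I_{G_v}\,U_*I_{\{U_*\ge u_0\}}. \tag{16}$$

Suppose that $G_v$ occurs and $U_*\ge u_0$. In case (a) all other points are at distance at least $1/4$ from $z$. Hence $m_N(x)=y_j$ for $\|x-z\|\le r_1\beta$, and (16) follows.

In case (c) let $\rho=U_*^{1/d}/4$ and $\|x-z\|\le\rho/3$. Any other sample point $X_i$ is at a distance $D_i\ge\max\{\rho,\|v-v_i\|_1/(4d)\}$ from $z$. For large $j$, the ratio of its kernel weight at $x$ to that of $z$ is therefore at most

$$\exp\Big(-\frac{D_i^2}{3\beta^2}\Big)\le\exp\Big(-\frac{\rho^2}{6\beta^2}\Big)\,2^{-\|v-v_i\|_1}.$$

Since $\rho^2/\beta^2\ge2^{w/(2d)}/16$, it follows from (15) that these ratios add up to at most one for large $j$. All responses are nonnegative, so $m_N(x)\ge y_j/2$ on a ball of relative volume $cU_*$. This proves (16).

By Lemma 6,

$$\mathbf E\zeta_v\ge\frac{c\,y_j^p\,\Lambda q\,w\,2^{-w}}C\ge\frac{c\,2^j}C.$$

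The $\zeta_v$ are conditionally independent and bounded by $cy_j^p/C$, so their sum has variance at most $cy_j^{2p}/C$. For large $C$, Chebyshev's inequality gives $\int m_N^pd\mu\ge c2^j$ with conditional probability at least $1/2$.

We may thus take $\delta_j=1/(4(1+\Gamma))$. Since $m$ is constant, $\limsup_n\int|m_n-m|^pd\mu=\infty$ a.s.

For the partitioning estimate, use the construction of (a) with $\beta=1/8$. Let $\mathcal P_n$ consist of the dyadic cubes with side in $(h_n/2,h_n]$. These partitions satisfy the assumptions of Theorem 3. In Step 4 the cube of $\mathcal P_N$ containing $z$ lies in the cell, contains no other sample point, and has relative volume at least $16^{-d}$. So (16) holds again. □

*Proof of Theorem 4(b)* We choose $\mu$ so that a single kernel can produce an arbitrary sign pattern at each of many sample sizes. We then let the responses follow one of these patterns.

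*Step 1: The design.* Take $L_j=2^{dj}$ in (14). We construct finite families $\mathcal C_j$ of disjoint congruent closed dyadic cubes, starting from $\mathcal C_{j_0-1}=\{[0,1]^d\}$.

In stage $j$ let $\lambda$ be the total volume of $\mathcal C_{j-1}$, put $\Lambda=4^dL_j/\lambda$, and fix a power $J\ge16\Lambda^2$ of $2^d$. The number of trials is determined by

$$\delta_j=2^{-d-4}\,4^{-J}(1+8^J)^{-1}.$$

A trial consists of the indices $N_0<i\le2N$, where $N$ is a large power of $2^d$. Divide the cubes of $\mathcal C_{j-1}$ into dyadic *cells* of side $4h_N$, and each cell into $J$ congruent *subcells*. There are $C=N/\Lambda$ cells, and we require $N_0\le2^{-d-3}C$. The indices $n=N+1,\dots,N+C$ are called *test times*. Different test times have different bandwidths.

After the last trial of the stage, choose an interior point in each of its subcells. We require the vectors $(a-a')/h_n$ to be distinct, where $a\ne a'$ run through the chosen points and $n$ runs through all test times so far. Almost every choice has this property, since the vectors are distinct linear functions of the points. Let $\mathcal C_j$ consist of congruent closed dyadic cubes containing these points. Take them so small that they lie in the interiors of the subcells and that the sets $(Q-Q')/h_n$, $Q\ne Q'\in\mathcal C_j$, are still pairwise disjoint.

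Let $F=\bigcap_j\bigcup\mathcal C_j$, and let $\mu$ be the probability measure on $F$ which gives equal mass to the cubes of each $\mathcal C_j$. It has no atoms, and in each trial it gives equal mass to all subcells. Moreover,

$$(x,z,n)\mapsto(x-z)/h_n\ \text{ is injective for }x\ne z\text{ in }F\text{ and test times }n. \tag{17}$$

Let the $X_i$ be independent with distribution $\mu$.

*Step 2: The responses in one trial.* Identify the group $\{-1,1\}^J$ with the additive group of the field $\mathbb F$ with $2^J$ elements. Label the cells by distinct points of $\mathbb F^r$, with $r$ minimal. Let $\omega:\mathbb F^r\to\mathbb F$ be a uniformly chosen affine map. The number of such maps lies between $C$ and $4^JC$. The values of $\omega$ at different cells are uniform and pairwise independent. Each value assigns a sign to every subcell of its cell, so we may regard $\omega$ as a function from $F$ to $\{-1,1\}$.

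If a cell receives $M\ge1$ new design points and they lie in distinct subcells, define for $y\in\{-1,1\}^M$

$$g(y)=2^{M-1}I_{\{y=\pm(\omega(X_i))_i\}}-1.$$

Otherwise let $g=0$. Let $\theta=1$ with probability $1/(1+8^J)$ and $\theta=-2^{-J}$ otherwise, so that $\mathbf E\theta^3=0$. Take $\theta$, $\omega$ and the design independent. Given all three, generate the responses in different cells independently, with density $1+\theta g\ge0$ relative to independent fair signs.

Fix the design and seven indices. The conditional density of their responses is $\prod_v(1+\theta\tilde g_v)$, where $\tilde g_v$ is the average of $g$ over the other responses in cell $v$. We have $\tilde g_v=0$ unless $v$ contains at least two of the seven indices, so at most three factors differ from one. Each $\tilde g_v$ depends on $\omega$ only through its value at $v$, and has mean zero.

On expanding the product, the linear terms therefore have mean zero. So do the quadratic terms, by pairwise independence, and the cubic term, because $\mathbf E\theta^3=0$. Hence the data are 7-wise independent, $Y$ is a fair sign independent of $X$, and $m=0$.

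*Step 3: The kernel.* Assign distinct affine maps $\omega_n$ to the $C$ test times of the trial. For a test time $n$, consider the following properties of $x$ and the new design points:

1. $x$ lies in the concentric cube of half the side of its cell.
2. The new points in this cell lie in distinct subcells.
3. The window $x+S_{h_n}$ contains a new point with index at most $n$.

The first holds on a set of $\mu$-measure $2^{-d}$, and it implies that the window lies in the closed cell. For given $x$, the second fails with probability at most $2\Lambda^2/J\le1/8$. For large $j$ the window contains a union of subcells of measure at least $(16\sqrt d)^{-d}/C$. So the third fails with probability at most $\exp(-(\Lambda-1)(16\sqrt d)^{-d})\le1/8$.

Hence we can choose a nonrandom $\pi_n\in\{\omega_n,-\omega_n\}$ such that, with $\mathbf P\otimes\mu$-measure at least $2^{-d-2}$, properties 1–3 hold together with the following one:

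4. Among the new points of index at most $n$ in the window, the number $a_+$ with $\pi_n=1$ is at least the number $a_-$ with $\pi_n=-1$.

Let $K=3$ at those points of $S_1$ which have the form $(x-z)/h_n$ with a test time $n$, $x\ne z$ in $F$ and $\pi_n(z)=1$. This set is $\sigma$-compact. Let $K=1$ on the rest of $S_1$ and $K=0$ outside $S_1$. Then $K$ is boxed, and by (17)

$$K\Big(\frac{x-z}{h_n}\Big)=(2+\pi_n(z))\,I_{\{\|x-z\|\le h_n\}}$$

for all test times $n$ and all $x\ne z$ in $F$.

*Step 4: The error.* With probability at least $4^{-J}/(1+8^J)$ we have $\theta=1$ and $\omega=\omega_n$ for some test time $n$. Condition on this and on the earlier data. If properties 1–4 hold, $x$ is not a sample point, and its cell contains no earlier point, then

$$|m_n(x)|=\frac{3a_+-a_-}{3a_++a_-}\ge\frac12.$$

The cells with earlier points have total measure at most $N_0/C\le2^{-d-3}$. So the conditional expectation of $\mu\{|m_n|\ge1/2\}$ is at least $2^{-d-3}$. This measure is at most one, so it exceeds $2^{-d-4}$ with conditional probability at least $2^{-d-4}$.

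Each trial thus produces an error of at least $2^{-p-d-4}$ with conditional probability at least $\delta_j$, as required. □

**Remark 2** For convergence of $\mathbf E\int|m_n-m|^pd\mu$, the exact orders are half as large. They are 3 in the settings of Theorems 2(a), 2(b) and 3, and 5 in that of Theorem 2(c).

For sufficiency, note that these orders already give $\mathbf ET^*=\mathbf E_0T^*$ in (10) and $\mathbf ER_{n,n}=\mathbf E_0R_{n,n}$. By monotone convergence, the first identity gives the bound of Lemma 3 in expectation for every $n$. The second gives $Q_{n,n}\to0$ in $\mathbf P\otimes\mu$-measure. The proof of Theorem 1 then applies with expectations.

For necessity, take $\theta\equiv1$ in the proof of Theorem 4(a) and (c). The data are then $s$-wise independent, with $s=2$ and $s=4$ respectively. Every trial of stage $j$ gives $\int m_N^pd\mu\ge c2^j$ with probability at least $1/4$, so the error does not even converge to zero in probability.
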